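# Merging versus Selecting Branches in Individualization and Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualization and refinement (IR) generates a tree of colorings that can be exponentially large. Beam search controls this growth by *selecting* a few branches. The GNN-IR model of Dupty and Lee instead *merges* the branches, vertex by vertex, into one coloring. We determine when merging can replace selection in searches that never break ties. Merging after every individualization simulates all beam searches with at most five branches per level, at any depth. Six or seven branches require two individualizations between merges. Eight branches require $\Theta(n)$ on $n$-vertex graphs, however many branches are merged and however often. We also determine the thresholds when retained and evaluated branches are counted separately. In the other direction, we construct rigid graphs that GNN-IR distinguishes with two branches per layer, while every beam search needs $2^{\Omega(n)}$. Selection and merging are therefore incomparable.

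## 1 Introduction

Message passing Graph Neural Networks (GNNs) distinguish no more graphs than the 1-dimensional Weisfeiler-Leman (1-WL) test (Xu et al. 2019; Morris et al. 2019). Isomorphism solvers overcome this limit by marking a vertex, refining the coloring, and recursing (McKay and Piperno 2014). A neural model that follows them can afford only a few branches of the recursion.

GNN-IR (Dupty and Lee 2022) individualizes $k$ vertices separately, refines the $k$ colorings, and aggregates them into one before the next layer. Its authors introduce this step as a substitute for beam search. They argue that a universal aggregator can imitate the choice of one branch out of $k$. A beam, however, retains several branches, and each remembers which vertices were marked *together*. A merged coloring stores information only about single vertices. How wide a beam can merging imitate?

In this paper, we answer the question in terms of the *delay*, the number of nested individualizations performed between two merges. GNN-IR has delay 1. One might expect the required delay to grow gradually with the width or depth of the beam. We show that it is 1 for widths two to five, 2 for widths six and seven, and linear in the size of the graph from width eight on (Proposition 1). We then show that merging two branches can do the work of an exponentially wide beam (Proposition 2).

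## 2 Related Work

The closest comparison between IR and neural models is by Soeteman and ten Cate (2025). They simulate IR trees of depth $d$ by hierarchical ego GNNs of nesting depth $d$. Our simulations do not depend on the depth of the tree. PF-GNN (Dupty, Dong, and Lee 2022) retains several branches, but samples them at random.

Vertex-wise aggregation across marked copies of a graph also occurs in subgraph GNNs (Bevilacqua et al. 2022), whose expressiveness was classified by Zhang et al. (2023). Qian et al. (2022) and Rattan and Seppelt (2023) study refinement with several marked vertices. Raßmann, Schindling, and Schweitzer (2024) show that variables which cannot be reused generally cannot replace a reusable one. These works compare marking with higher-dimensional WL. Our lower bounds allow marking and merging to be repeated indefinitely, and the competing algorithm is just 1-WL on eight branches.

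Neuen and Schweitzer (2018) proved exponential lower bounds for IR trees, on graphs that remain hard under WL refinement of any fixed dimension. Proposition 2 gives such a bound on graphs that are easy for two-branch merging.

We borrow several techniques. Parity graphs come from Cai, Fürer, and Immerman (1992) and Gurevich and Shelah (1996), and their analysis by closed sets follows Neuen and Schweitzer. Gadgets that pass refinement in one direction go back to Grohe (1999). The expansion argument for Proposition 2 is in the style of Ben-Sasson and Wigderson (2001). Our upper bounds resemble the analysis of small color classes by Immerman and Lander (1990), although our color classes may be arbitrarily large.

## 3 Preliminaries

Graphs are finite and simple and carry input colors (node attributes). A graph is *rigid* if it has no nontrivial automorphism. A partition of the vertices is *equitable* if any two vertices in one class have equally many neighbors in every class.

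### 3.1 Individualization and refinement

For a coloring $\pi$ and a tuple $\bar a$ of *marked* vertices, put

$$c^0(x)=(\pi(x),\{j:a_j=x\}),$$

$$c^{r+1}(x)=\big(c^r(x),\{\!\{c^r(y):y\sim x\}\!\},\{\!\{c^r(y):y\in V\}\!\}\big).$$

The *refined color* $\pi_{\bar a}(x)$ is the sequence $(c^r(x))_{r\ge0}$. The *type* $\operatorname{tp}(\bar a)$ is the multiset of refined colors. Each refined color determines the type, like the graph-aware embeddings of GNN-IR. We call the color classes of $\pi$ *cells*, and those of $\pi_{\bar a}$ *classes*.

### 3.2 Comparing refinements

Two colorings $\xi,\xi'$ of two graphs *match* if each color is equally frequent in both, and the number of $\beta$-colored neighbors of an $\alpha$-colored vertex depends only on $(\alpha,\beta)$, in both graphs alike. We use two standard facts.

- **(R1)** The classes of $\pi_{\bar a}$ form the coarsest equitable refinement of $c^0$. Tuples of equal type have matching refined colorings.
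- **(R2)** Suppose $\xi,\xi'$ match and $\xi(x)=\xi'(x')$ implies $c^0(x)=c^0(x')$. Then $\xi(x)=\xi'(x')$ implies that $x,x'$ have the same refined color.

In particular, $\pi_{\bar a}(x)$ determines the refined color of $x$ after entries of $\bar a$ are deleted or $\pi$ is replaced by a function of $\pi$.

In a family of marked graphs, a vertex set is *recognizable* if membership depends only on the refined color. Cells and marked vertices are recognizable. So are Boolean combinations of recognizable sets, and the vertices with a given number of neighbors in a recognizable set.

## 4 Proposed Framework

### 4.1 Branching, selection and merging

A *scheme* maintains a base coloring $\pi$ and a set $B$ of tuples, called *branches*. Initially $\pi$ is the input coloring and $B$ contains only the empty tuple. The scheme performs finitely many steps of three kinds.

- **Branch.** Depending on its type, each $\bar a\in B$ is either kept or replaced by all $\bar av$ for which $\pi_{\bar a}(v)$ lies in a chosen set of colors.
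- **Select.** Delete all branches of chosen types.
- **Merge.** Replace $\pi(x)$ by $\big(\pi(x),\{\!\{\pi_{\bar a}(x):\bar a\in B\}\!\}\big)$, and reset $B$ to its initial value.

The *trace* records the multiset of types in $B$ initially and after each step. All choices may be arbitrary functions of the trace so far. A scheme *distinguishes* two graphs if their traces differ.

In a *$(b,k)$-scheme*, $|B|\le k$ at all times, and $|B|\le b$ whenever a branching step begins. Thus the *width* $k$ counts GNN evaluations per level, and $b$ counts retained branches. A *beam* is a scheme that never merges. A scheme has *delay $d$* if its tuples never have length greater than $d$. No bound on width is implied by a bound on delay.

### 4.2 On GNN-IR and ties

With unrestricted scoring, injective aggregators and message passing run to stability, a layer of GNN-IR is a branching step followed by a merge, provided its top-$k$ rule does not cut through a tie.

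Schemes never cut ties, which makes them permutation invariant on every graph. Our lower bounds do not cover arbitrary or random tie-breaking. Dupty and Lee justify cutting a tie when the tied vertices lie in one orbit. Our width-eight and exponential separations use rigid graphs, so they also hold when such cuts are allowed.

## 5 Analysis

**A criterion for indistinguishability:** Fix graphs $G,H$. A *reference coloring* is a coloring $\chi$ of $V(G)\sqcup V(H)$ that refines the input colors and uses each color equally often in the two graphs. Take types relative to $\chi$. For a type $\tau$, let

$$\mu_\tau(x)=\{\!\{\chi_{\bar a}(x):\bar a\text{ has type }\tau\text{ and lies in the graph of }x\}\!\}.$$

Call $\tau$ *balanced* if $\mu_\tau(x)$ depends only on $\chi(x)$, across both graphs.

Let $N(\bar a)$ be the larger of the numbers of tuples of type $\operatorname{tp}(\bar a)$ in $G$ and in $H$. Given $(b,k)$, we define *narrow* tuples recursively. The empty tuple is narrow. A tuple $\bar av$ is narrow if $\bar a$ is narrow and

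$$N(\bar a)\le b,\qquad N(\bar a)\,|X|\le k,$$

where $X$ is the class of $v$ in $\chi_{\bar a}$. Narrowness depends only on the type.

**Lemma 1.**

1. *No scheme of delay $d$ distinguishes $G,H$ if and only if, for some reference coloring, all types of length at most $d$ are balanced.*
2. *If all narrow types are balanced, no $(b,k)$-scheme distinguishes $G,H$.*
3. *If each narrow type has equally many tuples in $G$ and $H$, no $(b,k)$-beam distinguishes them.*

*Proof:* See Appendix A.1.

**Simulating selection by merging:** Let $\delta(b,k,n)$ be the least $d$ with the following property: whenever a $(b,k)$-beam distinguishes two graphs with at most $n$ vertices, so does some scheme of delay $d$.

**Proposition 1.** *For $n\ge73$, the value of $\delta(b,k,n)$ is as follows.*

| | $k=1$ | $2\le k\le5$ | $k=6,7$ | $k=8$ | $k\ge9$ |
|---|---|---|---|---|---|
| $b=1$ | 0 | 1 | 1 | 1 | 1 |
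| $b=2$ | 0 | 1 | 2 | 2 | 2 |
| $b=3$ | 0 | 1 | 2 | 2 | $\Theta(n)$ |
| $b\ge4$ | 0 | 1 | 2 | $\Theta(n)$ | $\Theta(n)$ |

*The entries $\Theta(n)$ lie between $n/156-2$ and $n$. The upper bounds hold for all $(b,k)$-schemes, including those that both select and merge.*

The first row confirms the argument of Dupty and Lee for a single retained branch. The last row gives the thresholds stated in the abstract.

*Proof sketch.* Once merging has stabilized, two or three equivalent branches give rise to a small group acting on a quotient of the graph. The graph itself need not have any symmetry. The group forces every further nontrivial individualization to produce at least four equivalent branches, which a small beam cannot extend nontrivially. A beam that can expand three branches threefold, or four branches twofold, escapes this obstruction. It can repeatedly guess a vertex that refinement can verify but cannot find. The full proof is in Appendices A.2 to A.4. ∎

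**Simulating merging by selection:** The reverse simulation fails already at width two.

**Proposition 2.** *For every sufficiently large multiple $m$ of $100$, there are rigid graphs $G,H$ on $12m+4$ vertices such that:*

1. *$m$ layers of GNN-IR with two branches each distinguish them;*
2. *every beam that distinguishes them has width at least $2^{m/100-5}$.*

*Proof sketch.* A value is passed along a path, and each step needs one auxiliary vertex to be marked. A merge keeps the value and discards the mark. A beam keeps all its marks, and an expansion property ensures that at some point linearly many are unverified. The full proof is in Appendix A.5. ∎

## 6 Conclusion

Merging subsumes beam search only at very small widths, and beam search cannot simulate even two-branch merging at subexponential width. An IR architecture therefore gains expressive power from having both operations. These results concern distinguishing power with ideal aggregators, and the simulations in Proposition 1 may use more branches than the beam they replace. We have not addressed learnability, or nested aggregation in which inner individualizations are merged while outer ones are kept.

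## A Appendix: Proofs

### A.1 The criterion

*Proof of Lemma 1.* Suppose no scheme of delay $d$ distinguishes $G,H$. Start from the input coloring. While some type of length $j\le d$ is unbalanced, branch $j$ times on all vertices and merge. The merged color of $x$ determines $\mu_\tau(x)$ for every $\tau$ of length $j$, so this strictly refines the partition of $V(G)\sqcup V(H)$. The process therefore stops. Since the traces agree, its result is a reference coloring.

For the remaining assertions, run a scheme of the stated kind on both graphs. We maintain three invariants:

- the traces agree;
- $\pi$ is the same function of $\chi$ on both graphs;
- in each graph, $B$ consists of all tuples whose $\chi$-type lies in one common set.

The second invariant makes $\pi_{\bar a}(x)$ a function of $\chi_{\bar a}(x)$. Also, the $\chi$-type of $\bar av$ determines $\chi_{\bar a}(v)$. Hence branching and selection preserve the third invariant.

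When $\bar av$ is created, all tuples of the type of $\bar a$ were present, and each receives at least $|X|$ children. Thus every branch of a $(b,k)$-scheme is narrow. In each of the three assertions, the types present therefore have equal counts in $G$ and $H$, and the traces continue to agree.

Finally, a merged color is determined by $\pi(x)$ and the multisets $\mu_\tau(x)$ for the types present. If these are balanced, it is a function of $\chi(x)$. A beam performs no such step. ∎

### A.2 Upper bounds

Fix a reference coloring $\chi$. If $\tau$ is balanced, the number of tuples of type $\tau$ with $j$-th entry $x$ depends only on $\chi(x)$. In particular, a balanced type of length one is shared by all vertices of a cell.

A subtuple $\bar g$ *generates* $\bar a$ if every entry of $\bar a$ is a singleton class of $\chi_{\bar g}$. The two tuples then induce the same partition. By (R1) and (R2), each tuple of type $\operatorname{tp}(\bar g)$ extends uniquely to one of type $\operatorname{tp}(\bar a)$, and their refined colors determine each other. So $N(\bar g)=N(\bar a)$, and one type is balanced exactly when the other is.

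**Lemma 2.** *Suppose $\operatorname{tp}(\bar c)$ is balanced, and all tuples of this type in the graph of $\bar c$ induce the same partition $P$. Let $\Gamma$ be the group of permutations of the classes of $P$ that preserve cells, class sizes and neighbor counts.*

1. *$\Gamma$ acts regularly on these tuples, and transitively on the classes within each cell. For any tuple $\bar a$ of singleton classes, any class $Y$ and any $\gamma\in\Gamma$, we have $\chi_{\gamma\bar a}(\gamma Y)=\chi_{\bar a}(Y)$.*
2. *Suppose $|\Gamma|=p$ is prime. Then each cell is a single class or is split into classes $C_0,\dots,C_{p-1}$, shifted cyclically by a fixed generator. For split cells $C,C'$, the number of neighbors in $C'_j$ of a vertex in $C_i$ is a function of $j-i$. Call the cells linked if this function is not constant. The split cells are connected under links.*

*Proof.* For $\gamma\in\Gamma$, the colorings "class of $x$" and "$\gamma^{-1}$ of the class of $x$" match. This gives the identity in (1) by (R2). Consequently $\Gamma$ preserves types, and an element fixing $\bar c$ fixes every class.

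If $\bar c'$ has the type of $\bar c$, send each class of $\chi_{\bar c}$ to the equally colored class of $\chi_{\bar c'}$. By (R1), this is an element of $\Gamma$, and it takes $\bar c$ to $\bar c'$. If $x,y$ lie in one cell, balance gives a $\bar c'$ with $\chi_{\bar c}(x)=\chi_{\bar c'}(y)$. The corresponding element takes the class of $x$ to that of $y$. This proves (1).

In (2), only connectivity remains. Being linked is symmetric, by counting edges. Apply the generator on one link component and the identity elsewhere. This preserves all neighbor counts, so it is a nonidentity element of $\Gamma$. Every such element moves the classes of all split cells, so the component contains them all. ∎

**Lemma 3.** *Suppose $b=1$ or $k\le5$. If all types of length at most one are balanced, so are all narrow types of length two.*

*Proof.* Let $(u,v)$ be narrow. Let $U,D$ be the cells of $u,v$, and let $X$ be the class of $v$ in $\chi_u$. If $|U|=1$ or $|X|=1$, one entry generates the pair. Otherwise narrowness forces $|U|=|X|=2$.

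Both vertices of $U$ induce the same partition, so Lemma 2 applies with $p=2$. Let $S_U$ be the set of split cells.

We claim that marking any vertex $x$ of a cell $C\in S_U$ separates the two vertices $u,u'$ of $U$. Take a chain of linked cells from $U$ to $C$. For a vertex $y$ in a cell of the chain, subtract the number of walks from $u'$ to $y$ along the chain from the number from $u$. By induction along the links, this difference takes opposite nonzero values on the two halves of each cell. So $x$ has different numbers of walks to $u$ and $u'$ along the reversed chain. These numbers are determined by $\chi_x(u)$ and $\chi_x(u')$, which proves the claim.

If $D\in S_U$, the claim shows that $v$ generates $(u,v)$. Otherwise $D=X$ has two elements, and we define $S_D$ in the same way. The sets $S_U,S_D$ are determined by types, so they correspond in the two graphs.

*Case 1: some cell $C$ lies in $S_U\cap S_D$.* Let $\chi(y)=\chi(y')$, and choose $x\in C$ in the graph of $y$. Balance gives $x'$ in the graph of $y'$ with $\chi_x(y)=\chi_{x'}(y')$. These two colorings match, and by the claim all vertices of $U\cup D$ are singletons in both. Pairing equally colored vertices gives a bijection $\bar a\mapsto\bar a'$ between the corresponding sets $U\times D$. By (R2), $\chi_{\bar a}(y)=\chi_{\bar a'}(y')$. So all types in $U\times D$ are balanced.

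*Case 2: $S_U\cap S_D=\varnothing$.* Every class of the coloring $y\mapsto(\chi_u(y),\chi_v(y))$ is a class of $\chi_u$ or of $\chi_v$. Hence these colorings match for all $(u,v)\in U\times D$ in both graphs. By (R2), all these pairs have one type, and $\chi_{uv}(y)$ is a fixed function of $(\chi_u(y),\chi_v(y))$. As $(u,v)$ varies, this argument ranges over the product of two multisets determined by $\chi(y)$. So the type is balanced. ∎

**Lemma 4.** *Suppose that neither $(b\ge4,\ k\ge8)$ nor $(b\ge3,\ k\ge9)$ holds. If all narrow types of length at most two are balanced, then all narrow types are balanced.*

*Proof.* We show by induction that every narrow tuple is generated by a narrow subtuple $\bar g$ with $|\bar g|\le2$ and $N(\bar g)\ge2^{|\bar g|}$.

Let $\bar av$ be narrow, let $\bar g$ be such a generator of $\bar a$, and let $X$ be the class of $v$ in $\chi_{\bar g}$. If $|X|=1$, keep $\bar g$. Otherwise the assumption on $(b,k)$ gives $N(\bar g)\le3$, with $|X|=2$ in case of equality. Thus $|\bar g|\le1$, and $\bar gv$ is narrow and generates $\bar av$. If $\bar g$ is empty, then $N(v)\ge|X|\ge2$.

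It remains to take $\bar g=(u)$, whose cell $U$ has size $p\in\{2,3\}$, and prove $N(u,v)\ge4$. By balance, every vertex of $U$ starts equally many pairs of type $\operatorname{tp}(u,v)$. If $N(u,v)<4$, these pairs therefore form the graph of a function $f$ from $U$ to the cell $D$ of $v$. By balance again, all vertices of $D$ have equally many preimages. Since $p$ is prime and $|D|\ge|X|\ge2$, the function $f$ is a bijection. We derive a contradiction in two steps.

*Step 1: a cyclic group.* If $p=2$, apply Lemma 2 to $(u,v)$. Both pairs of this type induce the coarsest equitable refinement in which $U$ and $D$ are split into singletons, and $|\Gamma|=2$.

If $p=3$, apply Lemma 2 to $(u,u')$ for another vertex $u'\in U$. This pair is narrow, since the class of $u'$ in $\chi_u$ has size at most two. All pairs of its type induce the coarsest equitable refinement $P$ in which $U$ is split into singletons. The group $\Gamma$ acts faithfully and transitively on $U$.

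The coloring $\chi_u$ splits $D$ into $X$ and a singleton $\{w\}$. Since $\Gamma$ is transitive on the classes in $D$, all of them are singletons of $P$. An element of $\Gamma$ fixing $u$ fixes $w$ and $v=f(u)$, and hence all of $D$. It commutes with $f$, so it fixes all of $U$. Therefore $|\Gamma|=3$.

*Step 2: the contradiction.* The partition of $\chi_u$ is equitable and is refined by $P$. Call a split cell *resolved* if $\chi_u$ separates all its $p$ classes. The cyclic shifts of a nonconstant function on $\mathbb Z_p$ are distinct, so a cell linked to a resolved cell is resolved. The split cell $D$ is not resolved. By connectivity, no cell is resolved. For $p=2$ this is false, because $U$ is resolved.

For $p=3$, the coloring $\chi_u$ divides $D$ into one class of $P$ and the union of the other two. If a cell is divided in this way, the number of neighbors in its lone class is nonconstant on each linked cell. That cell is then divided too, and in the same way, since it is not resolved. So all split cells are divided in this way.

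Shift the indices in each split cell so that the lone class has index $0$. For split cells $C,C'$, vertices of $C_1$ and $C_2$ have equally many neighbors in $C'_0$. Thus the neighbor count between $C$ and $C'$ is an even function of $j-i$. The reflection $C_i\mapsto C_{-i}$ on all split cells therefore belongs to $\Gamma$. It has order two, contradicting $|\Gamma|=3$. ∎

### A.3 Lower bounds from a one-way gadget

From now on, $\chi$ is the input coloring, and every named cell has its own color.

Let $j,l\in\mathbb Z_3$ with $j\ne l$, and let $t\in\mathbb F_2$. A *valve* has cells $U=\{u_j\}$, $A=\{a_{t,j}\}$, and $O_i=\{o^i_{t,j,l}\}$ for $i=1,2$. Its edges are

$$u_j\sim a_{0,j},\,a_{1,j},\qquad o^i_{t,j,l}\sim a_{t,j},\,a_{0,l},\,a_{1,l}.$$

The *label* of $o^i_{t,j,l}$ is $j$. A valve has 33 vertices. Permuting $\mathbb Z_3$ and flipping $t$ give automorphisms that act transitively on each cell. It has two further properties.

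- **(V1)** If $u_j$ is marked, the vertices of label $j$ are recognizable. They are the vertices of $O_1\cup O_2$ with exactly one neighbor in $\{a_{0,j},a_{1,j}\}$.
- **(V2)** Every vertex of $A$ has exactly two neighbors of each label in each $O_i$.

**Lemma 5.** *There are two graphs on 73 vertices that a $(2,6)$-beam distinguishes but no scheme of delay 1 does.*

*Proof.* To one valve, add cells $C_i=\{c^i_{t,j,l}\}$, $D_i=\{d^i_{t,j}\}$ and $T_i=\{s^i_0,s^i_1\}$ for $i=1,2$. Join $c^i_{t,j,l}$ to $s^i_t$, to $d^i_{t,j}$, to $d^i_{t+1,l}$, and to all vertices of label $j$ in $O_i$. Join $d^1_{t,j}$ to $s^2_t$. Finally, join $d^2_{t,j}$ to $s^1_t$ in $G$, and to $s^1_{t+1}$ in $H$.

The beam branches on $T_1$ and then on $U$. Suppose $s^1_t$ and $u_j$ are marked. By (V1), the set $\{c^1_{t,j,l}:l\ne j\}$ is recognizable. Its only common neighbor in $D_1$ is $d^1_{t,j}$, so $s^2_t$ is recognizable. Repeating the argument recognizes $d^2_{t,j}$. This vertex is adjacent to the marked vertex of $T_1$ in $G$ but not in $H$.

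For the lower bound, note that both graphs have automorphisms permuting $\mathbb Z_3$, flipping $t$ inside the valve, and flipping $t$ outside it. So every cell is an orbit. We show that each cell has the same vertex type in $G$ and $H$, by giving matching colorings in which its vertices are singletons.

For the cells of the valve, color both graphs by the orbits of the flip outside the valve. These colorings match.

For $T_1,T_2,C_1,D_1$, use the following coloring:

- split these four cells into singletons;
- split $O_1$ by label, $C_2$ by $t$, and $D_2$ by the neighbor in $T_1$;
- leave $U,A,O_2$ whole.

Neighbor counts within the valve are constant on classes by (V2). Each vertex of $C_2$ has one neighbor in each half of $D_2$. Each vertex of $D_2\cup O_2$ has two neighbors in each half of $C_2$, and each vertex of $C_2$ has four in $O_2$. All remaining edges have a singleton endpoint and join it to an entire class, in the same way in both graphs. So the colorings match.

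For $C_2,D_2$, first rename vertices of $H$ by flipping $t$ on $T_2\cup C_2\cup D_2$. This moves the difference between the graphs to the edges between $D_1$ and $T_2$. Now exchange the roles of $i=1$ and $i=2$.

Thus every type $\tau$ of length at most one has the same number $N$ of tuples in both graphs. Within each graph, $\mu_\tau$ is constant on each cell $C$, since $C$ is an orbit. By double counting, a refined color whose class has size $h$ in $C$ has multiplicity $Nh/|C|$ in $\mu_\tau$. So $\tau$ is balanced, and Lemma 1 applies. ∎

The next two lower bounds use the following condition, which directly implies that all types of length at most $d$ are balanced.

> $(*)$ Take any sequence of at most $d$ cells and any $x,x'$ of equal input color, each in either graph. There is a bijection $\bar a\mapsto\bar a'$, from the tuples drawn from these cells in the graph of $x$ to those in the graph of $x'$, with $\chi_{\bar a}(x)=\chi_{\bar a'}(x')$.

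**Lemma 6.** *For $m\ge3$, there are two graphs on $36m$ vertices that a $(3,9)$-beam distinguishes but no scheme of delay $m-2$ does.*

*Proof.* Take cells $W_i=\{w_{i,j}:j\in\mathbb Z_3\}$ and valves $L_i$, for $i\in\mathbb Z_m$. In $L_i$, join the vertices of label $j$ in $O_1$ to $w_{i,j}$, and those in $O_2$ to $w_{i+1,j}$. This is $G$. In $H$, the last valve uses $w_{0,j+1}$ in place of $w_{0,j}$.

The beam branches on $W_0$ and calls the marked vertex *current*. It then processes the valves in order. At $L_i$ it branches on $U$, obtaining nine branches. By (V1), each recognizes one vertex of $W_i$ and one of $W_{i+1}$. Keep the three branches in which the former is current, and make the latter current. At the end, the current vertex is the first marked vertex in $G$ but not in $H$.

To verify $(*)$ for $d=m-2$, choose a valve $L$ that contains neither $x$ nor any of the given cells. Deleting $L$ leaves isomorphic chains in $G$ and $H$, and their automorphisms act transitively on each cell. So there is an isomorphism $\varphi$ between the relevant chains with $\varphi(x)=x'$.

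Give each pair $y,\varphi(y)$ a color of its own. In $L$, split each $O_i$ by the color of the neighbor outside $L$, and leave $U,A$ whole. The colorings match by (V2). By (R2), $\bar a\mapsto\varphi(\bar a)$ is the required bijection. ∎

### A.4 The lower bound at width eight

Let $S$ be a linear system over $\mathbb F_2$ in which each equation has one or three distinct variables. Its *parity graph* $\mathcal P(S)$ has a cell of two *literals* $\{y^0,y^1\}$ for each variable $y$. For each equation it has a cell of satisfying assignments, each adjacent to the literals it sets. The *variables of a vertex* are its own variable or those of its equation.

A set $W$ of variables is *closed* if no equation has exactly one variable outside $W$. Let $\operatorname{cl}(\bar a)$ be the least closed set containing the variables of $\bar a$. A *solution on $W$* is an assignment to $W$ satisfying all equations contained in $W$.

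We will take a homogeneous system $S_0$, change one right-hand side to obtain $S_1$, and put $G=\mathcal P(S_0)$ and $H=\mathcal P(S_1)$. Every automorphism of either graph is translation by a solution of $S_0$. So both are rigid if $S_0$ has only the zero solution.

The next lemma is the standard closure analysis (cf. Neuen and Schweitzer 2018). We prove the form we need.

**Lemma 7.**

1. *Let $W\supseteq\operatorname{cl}(\bar a)$ be closed, let $\alpha,\beta\in\mathbb F_2$, and let $z$ be a solution of $S_{\alpha+\beta}$ on $W$. Adding $z$ maps the vertices of $\mathcal P(S_\alpha)$ whose variables lie in $W$ bijectively to those of $\mathcal P(S_\beta)$. It preserves the type of $\bar a$, and $\chi_{\bar a}(x)=\chi_{\bar a+z}(x+z)$ for these vertices.*
2. *Call a tuple of literals consistent if some solution on its closure sets all of them. Consistency is determined by the type.*

*Proof.* (1) Color each vertex by its cell and by the restriction of its assignment to $W$, adding $z$ in the first graph. Equations contained in $W$ give corresponding singletons. Any other equation has $r\ge2$ variables outside $W$. Each of its classes has $2^{r-1}$ vertices, of which exactly half are adjacent to any given literal of those $r$ variables. Adjacency to literals of $W$ is determined by the colors. So the colorings match, and (R2) applies.

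(2) Declare the marked literals *true*. Whenever all but at most one of the neighbors of an equation vertex are true, declare all of them true. The resulting set is recognizable, and its variables are exactly $\operatorname{cl}(\bar a)$. Any solution on the closure that sets the marked literals sets all true literals. Conversely, if no variable has two true literals, the true literals form such a solution, since a violated equation would make an opposite literal true. So the tuple is consistent exactly when no cell contains two true literals. ∎

**Lemma 8.** *For $m\ge3$, there are two rigid graphs on $156m-4$ vertices that a $(4,8)$-beam distinguishes but no scheme of delay $m-2$ does.*

*Proof.* *Construction.* The gadget $K(a,c,h)$ has two new variables $e,f$ and equations

$$c+h+e=0,\qquad h+e+f=0,\qquad a+e+f=0.$$

These say that $h=a$, $e=a+c$ and $f=c$. A closed set containing $c$ and $h$ contains the whole gadget. On the other hand, each equation has at least two variables outside $\{a,c\}$.

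Take two directed cycles of length $m$ that share one node. Give each node two variables, with $(p_0,q_0)$ at the shared node. For each arc from a node $(p,q)$ to a node $(p',q')$, add variables $r,s,t$, the equation $r+s+t=0$, and the gadgets

$$K(p,q,r),\quad K(q,p,s),\quad K(p',q',r),\quad K(q',p',s).$$

They impose $(p',q')=(p,q)$. On one arc of the first cycle, replace the last two gadgets by $K(p',q',s)$ and $K(q',p',t)$. This arc imposes $(p',q')=(q,p+q)$. The resulting system is $S_0$.

For $S_1$, choose one arc of the second cycle and give the last equation of $K(p',q',r)$ right-hand side $1$. This arc then imposes $(p',q')=(p+1,q)$.

The first cycle forces $p_0=q_0=0$. Hence $S_0$ has only the zero solution, and both graphs are rigid. The second cycle makes $S_1$ unsolvable. The $2m$ arcs contribute 74 vertices each and the $2m-1$ nodes four each, for a total of $156m-4$.

*The beam.* Branch on $p_0$ and $q_0$. Then process the arcs of each cycle in order. For each arc, branch successively on $r$, $s$ and $q'$, keeping only consistent tuples after each branching step. Lemma 7(2) permits this selection.

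When an arc is reached, $p,q$ are in the closure. Marking $r$ brings in $K(p,q,r)$, which determines its consistent value. The same holds for $s$, after which $t$ is in the closure. Marking $q'$ brings in the third gadget, hence $p'$, and hence the fourth gadget, which determines the consistent value of $q'$.

A consistent branch is thus determined by its first two entries. So at most four branches are retained, and at most eight are ever present. At the end, the closure contains all variables. One branch survives in $G$ and none in $H$.

*The lower bound.* In either system, the equations of an arc have exactly four solutions. By the formulas above, they restrict bijectively to the assignments of either end node, and to the solutions of any one equation of the arc. Therefore, on a forest of arcs, any value of one variable or solution of one equation extends to a solution on the forest.

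To verify $(*)$ for $d=m-2$, let $W$ consist of all node variables and all variables of the arcs that contain $x$ or a given cell. Here the cells of node variables belong to no arc. At most $m-1$ arcs are used, so they form a forest. Every equation of another arc has at least two variables outside $W$, so $W$ is closed.

For $x\in\mathcal P(S_\alpha)$ and $x'\in\mathcal P(S_\beta)$, extend the partial assignment $x+x'$ to a solution $z$ of $S_{\alpha+\beta}$ on $W$. By Lemma 7(1), $\bar a\mapsto\bar a+z$ is the required bijection. ∎

*Proof of Proposition 1.* For a constant entry $d$ of the table, suppose no scheme of delay $d$ distinguishes $G,H$. By Lemma 1(1), some reference coloring makes all types of length at most $d$ balanced. Then all narrow types are balanced:

- for $d=0$, we have $k=1$, so the empty tuple generates every narrow tuple;
- for $d=1$, apply Lemmas 3 and 4;
- for $d=2$, apply Lemma 4.

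By Lemma 1(2), no $(b,k)$-scheme distinguishes $G,H$. Delay $n$ always suffices, because the type of a tuple listing all vertices determines the graph.

For the lower bounds, color an 8-cycle and two disjoint 4-cycles periodically with four colors. These colorings match, so delay 0 fails. A $(1,2)$-beam distinguishes the graphs by marking a vertex and following the four colors in order. Lemma 5 gives the entries 2. Lemmas 6 and 8, with $m$ as large as possible, give $\delta\ge n/156-2$ in the remaining entries. If $n<464$, this last bound already follows from $\delta\ge1$. ∎

### A.5 The exponential separation

For $1\le i\le m$, let $\sigma(i)\in\{0,\dots,m\}\setminus\{i-1,i\}$. Given $Z\subseteq\{0,\dots,m\}$, call $i\in Z$ *bound* if $i\ge1$ and both $i-1$ and $\sigma(i)$ lie in $Z$. Call it *free* otherwise.

**Lemma 9.** *For every sufficiently large multiple $m$ of $100$, there is a $\sigma$ for which every $Z$ of size $m/4$ has at least $m/100$ free elements.*

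*Proof.* Choose the $\sigma(i)$ independently and uniformly. The first element of each maximal interval of $Z$ is free, so a violating $Z$ has fewer than $m/100$ intervals. With $H_2$ the binary entropy, the number of choices for $Z$ and its free elements is at most

$$2^{(H_2(0.02)+H_2(0.01)+o(1))m}\le2^{0.23m}.$$

Each of the at least $0.24m$ other elements must have $\sigma(i)\in Z$. These events are independent, and each has probability at most $(m/4)/(m-1)\le1/3$. The probability of a violation is therefore at most $2^{0.23m}\,3^{-0.24m}<1$. ∎

*Proof of Proposition 2.* Fix $\sigma$ from Lemma 9. The system $S_\alpha$ has variables $y_0,\dots,y_m,g_1,\dots,g_m$ and equations $y_0=0$, $y_m=\alpha$, and

$$y_{i-1}+y_{\sigma(i)}+g_i=0,\qquad y_i+y_{\sigma(i)}+g_i=0\qquad(1\le i\le m).$$

The $i$-th pair implies $y_{i-1}=y_i$, so $S_0$ has only the zero solution. Thus $G=\mathcal P(S_0)$ and $H=\mathcal P(S_1)$ are rigid. Each has $12m+4$ vertices.

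*Merging.* Initially, $y_0^0$ is recognizable as the neighbor of the vertex of the equation $y_0=0$. Suppose $y_{i-1}^0$ is recognizable after $i-1$ layers. In layer $i$, branch on the two literals of $y_{\sigma(i)}$.

If $y_{\sigma(i)}^\beta$ is marked, exactly one vertex of the first equation of the pair is adjacent to both it and $y_{i-1}^0$. This recognizes $g_i^\beta$. In the same way, the second equation recognizes $y_i^0$. The outcome is the same vertex in both branches, so $y_i^0$ remains recognizable after merging.

After $m$ layers, $y_m^0$ is recognizable. It is adjacent to the vertex of the equation $y_m=\alpha$ in $G$ but not in $H$.

*Beams.* For any set $W$ of variables, let $Z(W)=\{i:y_i\in W\}$. An assignment to the $y_i\in W$ extends to a solution on $W$ if it satisfies the one-variable equations in $W$ and has $y_{i-1}=y_i$ for all bound $i$. Indeed, two equations within $W$ constrain the same $g_i$ only if $i$ is bound. Hence, by Lemma 9,

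$$|Z(W)|=m/4\quad\Longrightarrow\quad S_0\text{ has at least }2^{m/100-2}\text{ solutions on }W.\tag{1}$$

Let $k<2^{m/100-5}$, let $b$ be arbitrary, and let $\bar a$ be narrow. A solution $z$ of $S_0$ on the closure of a prefix $\bar a'$ is determined by its values on the variables of $\bar a'$. So the tuples $\bar a'+z$ are distinct. They have one type by Lemma 7(1). For every proper prefix, there are therefore at most $N(\bar a')\le k$ such solutions.

Build $\operatorname{cl}(\bar a)$ one variable at a time. First close the empty set, by repeatedly adding the only missing variable of an equation. Then, for each entry of $\bar a$, add its at most three variables and close again.

During the initial closing, $S_0$ has only one solution on the current set. On any later set, a solution is determined by a solution on the closure of the preceding prefix and at most three further bits. So every intermediate set has at most $8k<2^{m/100-2}$ solutions. By (1), $|Z|$ never reaches $m/4$.

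Thus $W=\operatorname{cl}(\bar a)$ omits some $y_j$, necessarily with $0<j<m$. Setting $y_i=0$ for $i<j$ and $y_i=1$ for $i>j$ extends to a solution $z$ of $S_1$ on $W$. By Lemma 7(1), adding $z$ is a type-preserving bijection between the tuples of $G$ and of $H$ drawn from the same sequence of cells as $\bar a$.

Every narrow type therefore has equally many tuples in the two graphs. By Lemma 1(3), no $(b,k)$-beam distinguishes them. ∎
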